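# WHEN A MULTI-CLASS SEGMENTATION OUTPUT DETERMINES ITS POSTERIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Treatment planning needs probabilities for several structures at once, and these usually come from one softmax trained with cross-entropy plus soft Dice. This loss moves the outputs away from the posterior. For one foreground class, the shift can be undone from the outputs alone. We ask whether the outputs still determine the posterior when several classes compete. They do, for any number of classes, if every class attains a soft Dice of at least 1/2. This condition can be checked without labels. Under it, the posterior is computable in polynomial time, and its error is at most the size of the remaining loss gradient, however small the objects are. Without the condition, recovery can fail completely. With four classes, we construct an output that is the unique global optimum for two posteriors, under which the same predicted organ has probability above 0.99 and below 0.01. With $C$ classes, $2^{\lfloor C/4\rfloor}$ posteriors can share an optimum, and approximating even one posterior that fits a given output is NP-hard.

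## 1 INTRODUCTION

A segmentation network often has to delineate a tumor together with the organs around it. Decisions about margins then depend on the probability of each structure at each voxel. The default loss of nnU-Net (Isensee et al., 2021), cross-entropy (CE) plus the class average of soft Dice, does not return these probabilities, even at its exact optimum.

Lux et al. (2026) correct this *loss-induced* miscalibration with a closed-form map that has two parameters per class, a volume and a Dice score. The parameters depend on the unknown posterior, so they are obtained from a fixed-point equation. For one foreground class, this equation has exactly one solution (their Proposition 8). For several classes, they solve a coupled version numerically, without a corresponding guarantee.

Such a guarantee matters for every post hoc method. If two posteriors lead to the same output, training has erased the difference between them, and no function of the output can restore it. In this work, we therefore ask: *does a multi-class CE + Dice output determine its posterior?*

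The answer has three parts. (1.) If one solution has Dice at least 1/2 in every class, it is the only solution, it is stable, and a simple iteration finds it (Theorem 1). (2.) In general, the output does not determine the posterior. A single thin class with low Dice can make a whole neighboring organ ambiguous (Theorem 2). (3.) In general, finding any solution is NP-hard (Theorem 3).

## 2 RELATED WORK

Mehrtash et al. (2020) document the overconfidence of Dice-trained networks. Nordström et al. (2023) show that minimizers of soft Dice alone are binary outside one level set, so they discard most of the posterior. Dai & Li (2023) discuss the difficulty of computing a non-overlapping Dice-optimal segmentation from known probabilities. Our problem runs in the opposite direction. Kirscher et al. (2026) study the additive ambiguity of logits, which disappears after the softmax and is unrelated to the ambiguity found here.

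For pointwise losses, posterior recovery is the inversion of a link (Reid & Williamson, 2010; Reid et al., 2012), carried out for the focal loss by Charoenphakdee et al. (2021). The closest work is Lux et al. (2026), from which we take the risk, the language of pulls, the coupled map and its feasibility condition. They also give a recoverability criterion for fixed region pulls, which CE satisfies. Our counterexample arises because the pulls themselves cannot be identified.

The passage from monotonicity to error bounds and projection methods is standard (Facchinei & Pang, 2003). Our contributions are a monotonicity inequality for the Dice gradient as a function of the *posterior*, and the constructions that show what happens where it fails.

## 3 WHICH POSTERIORS FIT AN OUTPUT

This section states the inverse problem. All proofs are in the supplement. An image has $N$ voxels, a background channel $0$ and foreground classes $c=1,\dots,C$. The index $k$ runs over all channels. A posterior $\eta$ and an output $p$ each assign a probability vector to every voxel, and $p$ has positive entries. We measure volume in an arbitrary unit of $M$ voxels and write $\langle x\rangle=M^{-1}\sum_i x_i$.

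### 3.1 THE COUPLED BALANCE

For each class, let

$$P_c=\langle p_c\rangle,\qquad S_c=\langle\eta_c\rangle,\qquad T_c=P_c+S_c,\qquad t_c=\frac{\langle p_c\eta_c\rangle}{T_c}.$$

The attained soft Dice is $D_c=2t_c\in[0,1]$. Up to a positive factor and an additive constant, mean CE plus the mean Dice loss is

$$R_\eta(p)=-\Big\langle\sum_k\eta_k\log p_k\Big\rangle-\Lambda\sum_c t_c,\qquad \Lambda=\frac{2N}{CM}. \tag{1}$$

Its negative gradient, the *pull* on channel $k$, is

$$\Gamma_k(\eta)=\frac{\eta_k}{p_k}+\Lambda u_k,\qquad u_0=0,\qquad u_c=\frac{\eta_c-t_c}{T_c}. \tag{2}$$

We call $\eta$ *compatible* with $p$ if $p$ is a stationary point of $R_\eta$, that is, if at each voxel all channels have the same pull.

**Proposition 1** (Coupled map; Lux et al., 2026)**.** *Put $z=\Lambda p$. For parameters $\theta=(T_c,t_c)_c$ with $T_c>0$ and $t_c\ge0$, define at each voxel*

$$W_c=\frac{z_c}{z_c+T_c},\qquad \mu=\frac{1-\sum_cW_ct_c}{z_0+\sum_cW_cT_c},\qquad \eta_c=W_c(t_c+\mu T_c),\qquad \eta_0=\mu z_0. \tag{3}$$

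*The compatible posteriors correspond one to one to the solutions of*

$$T_c=\langle p_c+\eta_c\rangle,\qquad t_cT_c=\langle p_c\eta_c\rangle\qquad(c=1,\dots,C) \tag{4}$$

*that are feasible, meaning $\sum_cW_ct_c\le1$ at every voxel.*

### 3.2 ASSUMPTIONS

*Remark 1* (The risk). As in the derivation of Lux et al., Eq. (1) evaluates Dice against the marginals $\eta$. It is the exact risk under soft labels, and under sampled masks whose class volumes do not vary given the image. All results concern this risk. The failures in Sec. 5 therefore involve no approximation, optimization or generalization error.

## 4 WHERE THE OUTPUT DETERMINES THE POSTERIOR

In this section, $M=N$, so $\langle\cdot\rangle$ is the mean over voxels. The CE pull increases with the posterior. The Dice pull need not, because added label mass also changes $T_c$ and $t_c$. The Dice score alone controls this effect.

**Proposition 2** (Monotone pull)**.** *Fix the output of one class. Let $\eta,\eta'$ be two posteriors for that class, with $D+D'>0$, where primes mark the quantities of $\eta'$. Then*

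$$\boxed{\big\langle(u'-u)(\eta'-\eta)\big\rangle\ \ge\ \frac{D+2D'-1}{2(D+D')\,T'}\,\big\langle(\eta'-\eta)^2\big\rangle.} \tag{5}$$

*The left side can be negative with $D$ and $D'$ both arbitrarily close to any given value in $(0,1/3)$.*

The inequality can be summed over classes, and the softmax coupling cancels from the sum. To state the result, we measure posterior errors and the distance from stationarity by

$$\|x\|_*^2=\Big\langle\sum_k\frac{x_k^2}{p_k}\Big\rangle,\qquad \rho(\eta)^2=\Big\langle\sum_kp_k\big(\Gamma_k-\bar\Gamma\big)^2\Big\rangle,\qquad \bar\Gamma=\sum_kp_k\Gamma_k.$$

By Cauchy–Schwarz, $\|x\|_*^2\ge\langle(\sum_k|x_k|)^2\rangle$. The residual $\rho(\eta)$ is the size of the loss gradient in the Fisher metric. It vanishes exactly when $\eta$ is compatible.

**Theorem 1** (Recovery)**.** *Fix any $C$ and any output $p$.*

*(a) If two posteriors satisfy $D_c+D_c'+\max(D_c,D_c')\ge1$ for every $c$, then*

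$$\|\eta-\eta'\|_*\le\rho(\eta)+\rho(\eta'). \tag{6}$$

*(b) At most one compatible posterior has all $D_c\ge1/3$. If a compatible posterior $\hat\eta$ has all $D_c\ge1/2$, then it is the only compatible posterior, and every posterior $\eta$ satisfies $\|\hat\eta-\eta\|_*\le\rho(\eta)$.*

*(c) In the latter case, let $L=1+6/(C\min_cP_c^2)$, and let $\Pi$ be the $\|\cdot\|_*$-projection onto the set of posteriors. From any starting posterior, each step*

$$\eta\ \leftarrow\ \Pi\big(\eta-L^{-2}\,p\odot\Gamma(\eta)\big)$$

*multiplies $\|\eta-\hat\eta\|_*^2$ by at most $1-L^{-2}$.*

**Can the condition be checked without labels?** Part (b) asks only for the Dice scores of the computed solution, which Eq. (4) returns. If they are all at least 1/2, the calibration error is bounded by the network's residual under the true posterior, whatever that posterior is. The constant is 1 for all object sizes and class counts. The iteration needs polynomially many steps when each class has at least one voxel of predicted mass.

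**Other versions of the loss.** The proofs of (a) and (b) hold unchanged for arbitrary nonnegative class weights, and for a background Dice term that meets the same condition. They also cover the smoothed score $(2\langle p_c\eta_c\rangle+\varepsilon)/(T_c+\varepsilon)$, which amounts to adding volume $\varepsilon/2$ on which $p_c=\eta_c=1$. The condition then refers to the smoothed score, so a nearly absent class with $T_c\le\varepsilon$ satisfies it automatically.

## 5 WHERE DIFFERENT POSTERIORS SHARE ONE OUTPUT

With one class, uniqueness needs no condition on Dice. With several, it does, even if we require global optimality in place of stationarity.

**Theorem 2** (Shared optimum)**.** *For every $C\ge4$ and $\varepsilon\in(0,1/2)$, there are an output $p$ and $2^{\lfloor C/4\rfloor}$ posteriors such that $p$ is the unique global minimizer of $R_\eta$ for each of them. For any two of these posteriors, there is a class $c$ with $p_c>1-\varepsilon$ throughout its nonempty predicted region, such that*

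- *under one posterior, $\eta_c>1-\varepsilon$ throughout that region and $D_c>1-\varepsilon$;*
- *under the other, $\eta_c<\varepsilon$ throughout that region and $D_c<\varepsilon$.*

Every calibration map, even one that reads the whole output, therefore has mean error at least $1/2-\varepsilon$ on that region under one of the two posteriors.

### 5.1 A BLOCK OF FOUR CLASSES

Class 1 is an organ, class 2 is a thin structure, and classes 3 and 4 are two well-segmented organs. The block has five regions. Region $A_k$ has predicted label $k$.

| region | volume | label entry | other nonzero entries |
|---|---|---|---|
| $A_1$ | $1$ | $z_1=\infty$ | $z_2=Z$ |
| $A_2$ | $g$ | $z_2=\infty$ | $z_0=1/g,\quad z_1=Z,\quad z_3=z_4=r$ |
| $A_3$ | $1$ | $z_3=\infty$ | none |
| $A_4$ | $1$ | $z_4=\infty$ | none |
| $A_0$ | $\kappa/g^2$ | $z_0=\infty$ | $z_2=Z$ |

Table 1: **The block**, in the small-object limit $\Lambda\to\infty$. Sup. C turns it into a finite image with strictly positive outputs.

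**Why are there two solutions?** Take $Z$ large and $g$ small, and write $t=t_1$ and $\tau=2/(r+2)$. The thin class holds a share $y$ of the posterior inside the organ. This share grows with the thin class's volume, and it lowers $t$. On $A_2$, classes 1, 3 and 4 each claim about $W_ct_c$ and leave a remainder $\tau-t$. The Dice of the thin class is proportional to this remainder. Its diffuse mass in the background $A_0$ is in turn proportional to its Dice. A larger volume thus sustains itself.

In the limit, Eq. (4) reduces to

$$\varphi(t):=\frac1{t^2}-\frac1t-2=\kappa(\tau-t),\qquad y=\frac{1-2t}{1-t}. \tag{7}$$

The left side is strictly convex, and the line on the right can be placed through any two of its points with $0<t<1/2$. For example, $\kappa=55$ and $\tau=19/44$ give $y=1/3$ and $y=2/3$.

### 5.2 THE COST OF INVERTING THE MAP

Each block stores one bit that its output does not reveal. The feasibility condition at a single additional voxel can impose a logical clause on these bits.

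**Theorem 3** (Hardness)**.** *With $C$ part of the input, it is NP-hard to decide whether a rational output has a compatible posterior. Moreover, fix $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm approximates some compatible posterior to within $1/2-\varepsilon$ in every entry, even if the output is promised to be the unique global minimizer of some $R_\eta$. Both statements hold when every class has at least one voxel of predicted mass.*

## 6 CONCLUSION

A multi-class CE + Dice output determines its posterior, stably and efficiently, when every class has Dice at least 1/2. One thin class can destroy this property for a neighbor that is segmented almost perfectly. A label-free correction should therefore report the smallest of its estimated Dice scores. When that number is at least 1/2, the solution is certified to be unique.

### 6.1 LIMITATIONS

We do not settle uniqueness for $C=2$ or $3$ when some class has low Dice. The block needs $\tau<1/2$, and hence two helper classes, because each claims at most $1/2$. Theorem 2 shows that some positive Dice threshold is necessary, but we do not determine the smallest one. The value 1/3 is sharp for monotonicity, which does not make it sharp for uniqueness. The constructions are worst cases with soft labels, and we have not measured how often trained networks admit several solutions.

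# Supplementary Material

## A DEFERRED PROOFS FOR SECTIONS 3 AND 4

**Proposition 1 (coupled map).** Write the common pull at a voxel as $\Lambda\mu$. Stationarity reads

$$\eta_k/z_k+u_k=\mu\qquad\text{for all }k. \tag{8}$$

Solving for $\eta_k$ and imposing $\sum_k\eta_k=1$ gives Eq. (3). The entries are all nonnegative exactly when $\mu\ge0$. Eq. (4) says that $\theta$ consists of the statistics of this $\eta$. ∎

**Proposition 2 (monotone pull).** Put $\Delta=\eta'-\eta$ and $s=\langle\Delta\rangle/T$. Then $T'=(1+s)T$. From $\langle p\Delta\rangle=t'T'-tT$ we get $t'-t=\langle p\Delta\rangle/T-st'$, and hence

$$T'(u'-u)=\Delta-s(\eta-t-t')-\langle p\Delta\rangle/T. \tag{9}$$

Multiplying by $\Delta$ and summing gives

$$T'\langle(u'-u)\Delta\rangle=\langle\Delta^2\rangle-s\langle(p+\eta)\Delta\rangle+s^2T(t+t'). \tag{10}$$

Since $p,\eta\in[0,1]$, we have $\langle(p+\eta)^2\rangle\le T(1+D)$. Cauchy–Schwarz and the inequality of arithmetic and geometric means give

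$$|s\langle(p+\eta)\Delta\rangle|\le s^2T(t+t')+\frac{1+D}{4(t+t')}\langle\Delta^2\rangle.$$

Substituting $4(t+t')=2(D+D')$ proves Eq. (5).

For the last claim, take $p$ and $\eta$ in $(0,1)$, close to the indicators of two small sets with Dice $D<1/3$. Let $\Delta=h(p+\eta+T)$, so $s=2h$. As $h\to0$, Eq. (10) divided by $h^2$ tends to $4TD+T^2-\langle(p+\eta)^2\rangle$. This is arbitrarily close to $T(3D-1+T)$, which is negative for small $T$. ∎

**Theorem 1 (recovery).** (a) Let $\Delta=\eta'-\eta$. The left side of Eq. (5) is symmetric in the two posteriors. For each class, we may therefore give the prime to the larger Dice, and the hypothesis makes the left side nonnegative. Summing over classes,

$$\|\Delta\|_*^2\le\Big\langle\sum_k(\Gamma_k'-\Gamma_k)\Delta_k\Big\rangle. \tag{11}$$

Because $\sum_k\Delta_k=0$ at each voxel, we may subtract $\bar\Gamma'$ from $\Gamma'_k$ and $\bar\Gamma$ from $\Gamma_k$. Cauchy–Schwarz then bounds the right side by $(\rho(\eta)+\rho(\eta'))\|\Delta\|_*$.

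(b) The hypothesis of (a) holds if both Dice scores are at least 1/3, or if either is at least 1/2.

(c) In Eq. (9), $|\eta-t-t'|\le1$, and both $|s|$ and $|\langle p\Delta\rangle|/T$ are at most $\langle\Delta^2\rangle^{1/2}/P$. Since $T'\ge P$ and $P\le1$, this gives $\langle(u'-u)^2\rangle^{1/2}\le3P^{-2}\langle\Delta^2\rangle^{1/2}$ for each class. With $\Lambda=2/C$ and $p_k\le1$,

$$\|p\odot(\Gamma(\eta)-\Gamma(\hat\eta))\|_*\le L\|\eta-\hat\eta\|_*.$$

At each voxel, $p\odot\Gamma(\hat\eta)$ is a multiple of $p$, which is orthogonal to the simplex in the $*$ inner product. The step therefore fixes $\hat\eta$. The projection is nonexpansive. Expanding the square and using Eq. (11) gives the factor $1-2L^{-2}+L^{-4}L^2=1-L^{-2}$. ∎

## B THE TWO SOLUTIONS OF THE BLOCK

The *block equations* are Eqs. (3) and (4) for Table 1, read as follows. The output $p$ is the indicator of the label. An entry $z_c=\infty$ gives $W_c=1$. On $A_0$, we have $\mu=0$ and $\eta_0=1-\sum_cW_ct_c$. Feasibility is defined as before. Let $y$ be the value of $\eta_2$ on $A_1$, where $\eta_1=1-y$.

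**Lemma 1** (Two states)**.** *Fix rationals $0<y^-<y^+<1$, put $t^\pm=(1-y^\pm)/(2-y^\pm)$, and fix a positive tolerance. There are positive rationals $\kappa,r,Z,g$ for which the block equations have exactly two feasible solutions $\theta^\pm$. At each of them:*

1. *The Jacobian of the equations is nonsingular, all $t_c>0$, and $\sum_cW_ct_c<1$ on every region.*
2. *The pair $(y,t_1)$ is within the tolerance of $(y^\pm,t^\pm)$.*
3. *We have $\eta_c>t_c$ on $A_c$, $\eta_2>t_2$ on $A_1$, and $\eta_c<t_c$ in all other cases.*
4. *We have $\gamma:=\dfrac{y-t_2}{S_2}<\gamma':=\min\Big\{\dfrac{1-y-t_1}{T_1+2g},\,t_1\Big\}$.*

*In addition, $t_1/T_1$ is strictly smaller at $\theta^+$ than at $\theta^-$, and $t_2/T_2$ is strictly larger.*

**The constants.** On $(0,1/2]$, the function $\varphi$ is strictly decreasing and strictly convex, with $\varphi(1/2)=0$. Let $\kappa(\tau-t)$ be its secant through $t^+<t^-$. Then $\kappa>0$ and $\tau>t^-$. The secant lies strictly below $\varphi$ at $1/2$, so $\tau<1/2$. Put $r=2/\tau-2$. Eq. (7) has exactly the two roots $t^\pm$ in this interval, and $\varphi'(t^\pm)+\kappa\ne0$.

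**The equations.** Put $t_2=g^2\vartheta$, and let $v_k$ be the value of $\eta_k$ on $A_2$. On that region,

$$\mu=gv_0,\qquad v_0=\frac{1-\sum_cW_ct_c}{1+g\sum_cW_cT_c}.$$

The overlap equation of class 2 is $t_2T_2=g(t_2+gv_0T_2)$. After dividing it by $g^2T_2$, the system is

$$\begin{aligned}
T_1&=2-y+gv_1, & t_1T_1&=1-y,\\
T_2&=g+gv_2+y+\frac{\kappa\vartheta}{1+T_2/Z},\qquad & \vartheta(1-g/T_2)&=v_0,\\
T_c&=2+gv_c, & t_cT_c&=1\qquad(c=3,4).
\end{aligned} \tag{12}$$

Where all $T_c>0$, it is smooth in the unknowns and in $(g,1/Z)$, including at $(g,1/Z)=(0,0)$.

**The limit.** At $(0,0)$, we have $T_3=T_4=2$ and $t_3=t_4=1/2$. With $t=t_1$, the remaining relations are

$$T_1=2-y,\qquad t=\frac{1-y}{2-y},\qquad y=\frac{(1-t)T_2}{T_1+T_2},\qquad \vartheta=\tau-t,\qquad T_2=y+\kappa\vartheta.$$

For $T_1,T_2>0$ and $0\le t\le1/2$, the third gives $0<y<1$. The first three give $T_2=y/t^2$, and so $T_2-y=\varphi(t)$. The system is therefore Eq. (7) and has two solutions.

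A vector in the kernel of its Jacobian vanishes on classes 3 and 4. The linearizations of the first four relations give $dT_1=-dy$, $dt=-dy/T_1^2$, $dT_2=d(y/t^2)$ and $d\vartheta=-dt$. The fifth then gives $(\varphi'(t)+\kappa)\,dt=0$, so the vector is zero.

By the implicit function theorem, both solutions continue to nonsingular, locally unique solutions for small $(g,1/Z)$. Item 2 follows by continuity. So does item 1, since $v_0=\vartheta=\tau-t^\pm>0$ in the limit, and $\sum_cW_ct_c\le1/2$ there on the other regions. In the limit, $t_1/T_1=t(1-t)$ and $\vartheta/T_2=(1-t^2)/\kappa$, which gives the final claim.

**There are no others.** Take any sequence of feasible solutions with $(g,1/Z)\to0$. All entries of $\eta$ lie in $[0,1]$. Hence $t_c\le1/2$, $T_1\in[1,2+g]$ and $T_3,T_4\to2$.

If $T_2\to0$ along a subsequence, then $y\to0$ and $t_1\to1/2$. On $A_2$, the sum $\sum_cW_ct_c$ then has lower limit at least $1/2+(1-\tau)>1$, contradicting feasibility. So $T_2$ is bounded away from zero. Eq. (12) now gives $\vartheta\le1+o(1)$ and $T_2\le1+\kappa+o(1)$.

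The sequence is thus bounded, and each of its limit points is one of the two limit solutions. By local uniqueness, its terms eventually lie on the two continued branches.

**Items 3 and 4.** Fix a large $Z$ and let $g\to0$. On $A_c$, we have $\eta_c-t_c=\mu T_c>0$. On $A_1$, we have $y>t_2$ because $t_2\to0$. On $A_2$, for $c\ne2$,

$$\eta_c-t_c=W_c\mu T_c-(1-W_c)t_c<0,$$

because $\mu\le g$ while the subtracted term has a positive limit. In all other cases, $\eta_c=W_ct_c<t_c$.

At $g=0$, the values on $A_1$ satisfy $y=W_2\mu T_2$ and $\mu=(1-y-t_1)/T_1=t_1^2<t_1$, and we have $S_2=T_2$. Thus $\gamma=W_2\mu<\mu=\gamma'$. The inequality persists for small $g$. ∎

## C FROM BLOCKS TO IMAGES

### C.1 THE CONSTRUCTION

Fix a block from Lemma 1 and a constant $\zeta_{\max}$. An image consists of:

- $J$ copies of the block, on disjoint regions and with disjoint classes;
- at most three *isolated* classes, each with one region like $A_3$, whose limit equations $T=2$, $tT=1$ have one nonsingular solution;
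- $K$ *test voxels* with label 0, each with at most five nonzero foreground entries $z_c\le\zeta_{\max}$;
- padding voxels with label 0.

Label entries are $\infty$, and unspecified entries are zero. Let $n=C+K$ and $M=M_0n$, where the integer $M_0$ clears the denominators of the volumes in Table 1. A region of volume $\nu$ receives $M\nu$ voxels. Pad to $N=M^4$ voxels, so that $\Lambda\ge2M^2$.

Replace every zero entry by $\delta=N^{-2}$. Replace each label entry by $\Lambda$ minus the sum of the other entries at its voxel. For large $M_0$, the output $p=z/\Lambda$ is positive and rational. Let $e$ be the indicator of its labels.

Below, constants depend only on the block and on $\zeta_{\max}$. The symbol $o(1)$ refers to $M_0\to\infty$, uniformly in $J$, $K$ and the test voxels. For each class, $\langle|p_c-e_c|\rangle=O(1/\Lambda)$.

**Lemma 2** (Finite images)**.** *For all sufficiently large $M_0$:*

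*(a) In every compatible posterior, each copy has parameters within $o(1)$ of $\theta^-$ or $\theta^+$, and each isolated class within $o(1)$ of $(2,1/2)$.*

*(b) Every choice of states in $\{-,+\}^J$ is realized in this sense by a solution of Eq. (4) that is feasible outside the test voxels.*

*(c) For every compatible $\eta$, the output $p$ is the unique global minimizer of $R_\eta$.*

**Proof of (a).** For a compatible posterior, $t_c\in[0,1/2]$, and $T_c\ge P_c$ is bounded below by a positive constant. The label's term then bounds the denominator of $\mu$ from below, so $\mu=O(1)$. Wherever $z_c=\delta$, we get $\eta_c\le\delta(t_c/T_c+\mu)=O(\delta)$. The remaining voxels of class $c$ have volume $O(1)$, so $T_c=O(1)$. Thus every pair $(T_c,t_c)$ lies in a fixed compact subset of $(0,\infty)\times[0,\infty)$.

On any such set, Eq. (3) differs from its block version by $O(C\delta+1/\Lambda)$ on each region. For each class, entries equal to $\delta$ contribute $O(\delta N)$ to Eq. (4), and test voxels contribute $O(K/M)$. Eq. (4) therefore has the form

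$$\Phi_j(\theta_j)=E_j(\theta),\qquad \|E\|_\infty=o(1), \tag{13}$$

where $j$ runs over the copies and isolated classes, $\Phi_j=0$ are their limit equations, and $E$ is continuous. The block feasibility inequalities also hold up to $o(1)$. Compactness and Lemma 1 give (a).

**Proof of (b).** Near the chosen solution, each $\Phi_j$ has a continuous inverse, defined on a fixed closed cube around zero. By Eq. (13), the map $\xi\mapsto E\big((\Phi_j^{-1}(\xi_j))_j\big)$ sends the product of these cubes into itself. Brouwer's theorem gives a fixed point. It has $\|\xi\|_\infty=o(1)$ and yields the required solution. Feasibility holds on the copies by Lemma 1(1). The sum $\sum_cW_ct_c$ is $1/2+o(1)$ on isolated regions and $O(C\delta)$ on the padding.

**Proof of (c), step 1: the labels maximize mean Dice.** Fix a compatible $\eta$. For a competitor $q$, possibly with zero entries, write $t_c(q)$ and $T_c(q)$ for its statistics against $\eta$. Let $d(q)$ be its total non-label mass, measured with $\langle\cdot\rangle$. We claim that

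$$\sum_c\big(t_c(e)-t_c(q)\big)\ge c_1\min\{1,d(q)\} \tag{14}$$

for a constant $c_1>0$. We use the identity

$$t_c(e)-t_c(q)=\frac{\langle(\eta_c-t_c(e))(e_c-q_c)\rangle}{T_c(q)}. \tag{15}$$

By (a) and Lemma 1(3), the factor $\eta_c-t_c(e)$ is positive where $e_c=1$, negative where $e_c=0$, and bounded away from zero. The only exception to this sign pattern is class 2 of a copy on that copy's $A_1$. Test voxels follow the pattern because there $\eta_c=W_ct_c+O(1/\Lambda)$, with $W_c$ bounded away from 1.

Let $\ell_c$ be the right side of Eq. (15), with the exceptional region omitted from the numerator. Let $x_c=\langle|q_c-e_c|\rangle$, with the same omission. Since $T_c(q)\le T_c(e)+1+x_c$, we have $\ell_c\ge c_2\min\{1,x_c\}$ for a constant $c_2>0$. Also $\sum_cx_c\ge d(q)$.

It remains to bound the omitted term in one copy. Let $x\le1$ be the mass that class 1 gives up on $A_1$. Class 2 has mass at most $x$ there, and $T_2(q)\ge S_2$. The omitted term is therefore at least $-(\gamma+o(1))x$.

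Let $x'$ be the mass of $q_1$ outside $A_1$, $A_2$ and the test voxels. There $\eta_1=O(\delta)$. The region $A_2$ and the test voxels have total volume at most $2g$, so

$$\ell_1\ge(1-o(1))\,\frac{(1-y-t_1)x+t_1x'}{T_1+2g+x'}\ge(1-o(1))\,\gamma'x.$$

As $\gamma<\gamma'$, the omitted term cancels at most a fixed fraction, less than one, of $\ell_1$. Summing over classes proves Eq. (14).

**Step 2: a competitor must be near the labels.** Suppose $R_\eta(q)\le R_\eta(p)$. The CE term of $p$ is $O(n\log N)$: the non-padding volume is $O(n)$, every $-\log p_k$ is $O(\log N)$, and the padding contributes $O(NC\delta\log N)$. The CE term of $q$ is nonnegative. Moreover, $\sum_c|t_c(p)-t_c(e)|=O(n/\Lambda)$. Eq. (14) gives

$$\min\{1,d(q)\}=O(n\log N/\Lambda)=o(1).$$

Hence $d(q)=o(1)$. Taking $q=p$ also gives $d(p)=o(1)$.

**Step 3: near the labels, CE dominates.** Put $\Delta=q-p$, $\|\Delta\|_1=\sum_k\langle|\Delta_k|\rangle$ and $\chi(x)=x-1-\log x$. Eq. (8), together with $t_c(q)-t_c(p)=\langle u_c\Delta_c\rangle T_c/T_c(q)$, gives the exact identity

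$$R_\eta(q)-R_\eta(p)=\Big\langle\sum_k\eta_k\,\chi(q_k/p_k)\Big\rangle+\Lambda\sum_c\frac{\langle u_c\Delta_c\rangle\langle\Delta_c\rangle}{T_c(q)}. \tag{16}$$

We have $|u_c|\le1/T_c$ and $T_c(q)\ge S_c\ge t_cT_c$. The second term is therefore at least $-O(\Lambda)\|\Delta\|_1^2$.

Every non-label entry satisfies $\eta_k/z_k\ge c_3$ for a constant $c_3>0$. For a foreground entry, the ratio is at least $t_k/(z_k+T_k)$. For a background entry, it is the value of $\mu$ on a region with a foreground label, which is bounded below by (a) and Lemma 1(1).

Now $\chi(x)\ge(\sqrt x-1)^2$, and the non-label entries carry at least half of $\|\Delta\|_1$. By Cauchy–Schwarz, the first term of Eq. (16) is at least

$$c_3\Lambda\Big\langle\sum_{k\ne\text{label}}(\sqrt{q_k}-\sqrt{p_k})^2\Big\rangle\ \ge\ \frac{c_3\Lambda\,\|\Delta\|_1^2}{8\,(d(p)+d(q))}.$$

By step 2, Eq. (16) is positive unless $\Delta=0$. Hence $q=p$. ∎

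### C.2 PROOFS OF THEOREMS 2 AND 3

**Theorem 2 (shared optimum).** Apply Lemma 1 with $y^-<\varepsilon/4$, $y^+>1-\varepsilon/4$ and a small tolerance. Use $J=\lfloor C/4\rfloor$ copies, $C-4J$ isolated classes and no test voxels. Lemma 2 gives a compatible posterior for each of the $2^J$ choices of states, each with unique minimizer $p$. Two choices differ in some copy. Class 1 of that copy is predicted exactly on $A_1$, with $p_1=1-o(1)$. Its posterior there is arbitrarily close to $1-y^\pm$, and its Dice is arbitrarily close to $2(1-y^\pm)/(2-y^\pm)$. ∎

**Theorem 3 (hardness).** We may assume $\varepsilon<1/2$, and we fix the block as in the previous proof. We reduce from 3-SAT with three distinct variables per clause. Use one copy per variable, with state $+$ meaning true, and two isolated classes.

Represent a positive literal by class 1 of its copy and a negative literal by class 2. By the last claim of Lemma 1, the ratio $t_c/T_c$ of this class is strictly smaller when the literal is true. Choose a small rational $z_*>0$ such that the *load* $z_*t_c/(z_*+T_c)$ has the same property and stays below $1/4$. Let $\beta>0$ be the smaller of the two gaps between false and true loads.

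For each clause, create one test voxel with entry $z_*$ for its three literal classes. Let $B\in(0,3/4)$ be the sum of their false loads. Give both isolated classes a rational entry $\zeta>0$ such that

$$1<B+\frac{\zeta}{\zeta+2}<1+\beta.$$

Together, these two classes contribute $\zeta/(\zeta+2)+o(1)$ to $\sum_cW_ct_c$. There are only four clause types, one for each number of negations. So $\zeta_{\max}$ and the margins in these inequalities do not depend on the formula. For one fixed large $M_0$, a test voxel is therefore feasible exactly when the states satisfy its clause.

By Lemma 2(a) and (b), a compatible posterior exists if and only if the formula is satisfiable. The image has polynomially many voxels, its entries have $O(\log N)$ bits, and every class has at least one voxel of predicted mass. This proves the first statement.

If the formula is satisfiable, Lemma 2(c) shows that the promise holds. In every compatible posterior, the value of $\eta_1$ on each copy's $A_1$ is above $1-\varepsilon$ or below $\varepsilon$, according to the state. Thresholding an approximation at $1/2$ thus recovers a satisfying assignment. Running a polynomial-time approximation algorithm up to its time bound and checking the resulting assignment would decide 3-SAT. ∎
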